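\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rn}{\mathbb{R}^n}
\newcommand{\cx}{{\check x}}
\newcommand{\hx}{{\hat x}}
\newcommand{\rx}{{\mathring x}}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\begin{document}

\title{A Short Convergence Proof for the Open Newton Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
A piecewise smooth system can be solved by repeatedly passing to a nearest root of a tangent or secant piecewise linearization. Radons, Lehmann, Streubel and Griewank proved that these two iterations converge locally, with orders $2$ and $(1+\sqrt5)/2$, if the linearization at the solution is coherently oriented. Their proof combines mapping degree theory with a refined Lipschitz estimate for the dependence of the linearization on its reference points. We give a short, self-contained proof that needs neither. One inequality, obtained from the approximation error of the models, gives both the rate of convergence and the hypothesis of a Rouch\'e type lemma. That lemma is proved by integrating a Jacobian determinant.
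\end{abstract}

\section{Introduction}

This article concerns two generalized Newton methods for the equation
\[
F(x^*)=0,
\]
where $F$ maps an open subset of $\Rn$ to $\Rn$ and is \emph{piecewise composite smooth} (PCS). This means that $F$ is given by a finite evaluation procedure built from arithmetic operations, the absolute value, and univariate functions with locally Lipschitz derivatives on open domains. Replacing each smooth operation by a tangent or a secant yields piecewise linear (PL) models $\lozenge_\rx F$ and $\lozenge_\cx^\hx F$, which were introduced by Griewank \cite{Gri13}. A Newton step moves to a nearest root of the current model.

Local convergence of both methods was shown in \cite{GSL18} when $\lozenge_{x^*}F$ is a local homeomorphism. The main theorem of Radons, Lehmann, Streubel and Griewank \cite[Thm.~3.9]{RLSG18} asks only that $\lozenge_{x^*}F$ be coherently oriented near $x^*$ or, equivalently, locally open. Their proof is the only one we know of. It starts from the Lipschitz dependence of the models on their reference points, which is the most laborious of the estimates in \cite[Prop.~3.2]{GSL18}. That estimate is sharpened by a subdivision and a passage to the limit. The openness theorem for PL functions and the Brouwer degree then give a weak implicit function theorem, from which contractivity and the rates are deduced.

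We prove the same theorem with less. Two observations are responsible.
\begin{itemize}
\item It suffices to work on a ball that shrinks with the current error. There the current model is close enough to $\lozenge_{x^*}F$ simply because both are close to $F$. The triangle inequality thus replaces the Lipschitz estimate and its refinement.
\item Coherent orientation says that a Jacobian determinant has constant sign, so that its integral against a bump function is nonzero. Together with Stokes' formula this produces a root of the current model. Openness, regular values and degree theory are not required, and no fixed point theorem is invoked.
\end{itemize}

The tools themselves are known. Lemma~\ref{lem:approx} and the induction behind it come from \cite{Gri13} and \cite[Prop.~3.2(ii)]{GSL18}. Lemma~\ref{lem:jac} is the classical identity underlying the analytic proofs of Brouwer's theorem, cf.\ \cite[Sec.~8.1.4]{Eva10} and \cite{Lax99}. Lemma~\ref{lem:rouche} adapts those proofs, and the weighted integral in it is of the kind by which Heinz \cite{Hei59} defined the degree. All three lemmas are proved below. For complementarity problems and variational inequalities, Newton's method was analyzed without unique solvability of the subproblems by Pang \cite{Pan93} and Bonnans \cite{Bon94}. The separation into solvability and an error bound appears in the latter work; see also \cite[Sec.~6]{CDK18}.

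Section~\ref{sec:models} describes the models and bounds their error. Section~\ref{sec:newton} contains the convergence proof, followed by an example which shows that the theorem implies Brouwer's. Section~\ref{sec:conclusion} comments on the scope of the argument.

\section{Piecewise Linear Models}\label{sec:models}

We fix an arbitrary norm on $\Rn$. The closed ball of radius $r$ about $x$ is written $B_r(x)$, and $B_r=B_r(0)$.

\subsection{Coherent Orientation}

A continuous map $P:\Rn\to\Rn$ is PL if at every point it agrees with one of finitely many affine \emph{selection functions} $x\mapsto A_ix+b_i$, cf.\ \cite{Sch12}. It is \emph{coherently oriented} on an open set $\mathcal D$ if the selection functions needed on $\mathcal D$ have determinants $\det A_i$ that are all positive or all negative.

PL maps are Lipschitz continuous. Two distinct affine maps agree at most on a hyperplane. Off finitely many hyperplanes, continuity therefore forces $P$ to coincide locally with a single selection function. So if $P$ is coherently oriented on $\mathcal D$, then $\det P'$ is positive almost everywhere on $\mathcal D$ or negative almost everywhere on $\mathcal D$.

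\subsection{Tangent and Secant Linearization}

Each intermediate quantity $v$ of the evaluation procedure is a function of $x$. Given reference points $\cx,\hx$, its model $\tilde v:\Rn\to\R$ is defined recursively. Coordinates and constants are their own models, and
\begin{equation}\label{eq:rules}
\begin{array}{ll}
\tilde v=\lambda\tilde u+\mu\tilde w &\quad\text{if } v=\lambda u+\mu w \text{ with } \lambda,\mu\in\R,\\[2pt]
\tilde v=|\tilde u| &\quad\text{if } v=|u|,\\[2pt]
\tilde v=\varphi(p)+\varphi[p,q]\,(\tilde u-p) &\quad\text{if } v=\varphi(u) \text{ with } \varphi \text{ smooth},\ p=u(\cx),\ q=u(\hx).
\end{array}
\end{equation}
Here $\varphi[p,q]=(\varphi(q)-\varphi(p))/(q-p)$ for $p\ne q$, and $\varphi[p,p]=\varphi'(p)$. A quotient is a product with a reciprocal, and a product is evaluated as
\[
uw=\tfrac14\bigl((u+w)^2-(u-w)^2\bigr).
\]
Since the square has secant slope $p+q$, this reproduces the usual product rule, cf.\ \cite[Lem.~3.1]{GSL18}. Substituting $\tilde v=\frac12(v(\cx)+v(\hx))+\Delta v$ turns \eqref{eq:rules} into the incremental rules of \cite[Sec.~2.2]{RLSG18}.

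The models of the outputs form a PL map $\lozenge_\cx^\hx F$, the \emph{secant mode} linearization. The \emph{tangent mode} linearization is the special case $\lozenge_\rx F=\lozenge_\rx^\rx F$.

\begin{lemma}[Approximation error]\label{lem:approx}
Let the evaluation procedure of a PCS function $F$ be defined on a closed ball $K$. Then there is a $\gamma>0$ such that
\[
\|F(x)-\lozenge_\cx^\hx F(x)\|\le\gamma\,\|x-\cx\|\,\|x-\hx\|\qquad\text{for all } x,\cx,\hx\in K.
\]
\end{lemma}

\begin{proof}
We show by induction along the procedure that $|v(x)-\tilde v(x)|$ satisfies a bound of this form for every intermediate $v$. Coordinates and constants have error zero. Linear combinations and absolute values inherit the bound by the triangle inequality.

Let $v=\varphi(u)$ and $t=u(x)$. From $\varphi(t)=\varphi(p)+\varphi[p,t](t-p)$ we get
\[
v(x)-\tilde v(x)=\bigl(\varphi[p,t]-\varphi[p,q]\bigr)(t-p)+\varphi[p,q]\,\bigl(u(x)-\tilde u(x)\bigr).
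\]
Let $L$ bound both $|\varphi'|$ and the Lipschitz constant of $\varphi'$ on the compact interval $u(K)$. Since $\varphi[p,t]=\int_0^1\varphi'(p+s(t-p))\,ds$, it follows that
\[
|v(x)-\tilde v(x)|\le L\,|u(x)-u(\hx)|\,|u(x)-u(\cx)|+L\,|u(x)-\tilde u(x)|.
\]
As a composition of locally Lipschitz functions, $u$ is Lipschitz on $K$. This bounds the first term, and the induction hypothesis bounds the second.
\end{proof}

\section{Convergence of the Generalized Newton Methods}\label{sec:newton}

\begin{definition}[Newton operator]
For reference points $\cx,\hx$ and a point $z$ on the segment between them, let
\[
N(\cx,\hx)=\arg\min\{\|x-z\| : x\in\Rn,\ \lozenge_\cx^\hx F(x)=0\}.
\]
In tangent mode, let $N(\rx)=N(\rx,\rx)$.
\end{definition}

The point $z$ is the midpoint in \cite[Def.~3.1]{RLSG18} and the latest iterate in \cite[Alg.~2]{RLSG18}. Everything below holds for any choice of $z$, so we omit it from the notation. We first give a criterion for the existence of a root and then apply it to the models.

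\subsection{Existence of Roots}

\begin{lemma}[Integral of the Jacobian]\label{lem:jac}
If two Lipschitz maps $f,g:\Rn\to\Rn$ agree outside a closed ball $B$, then $\int_B\det f'=\int_B\det g'$.
\end{lemma}

\begin{proof}
Exchange the components of $f$ for those of $g$ one at a time. The determinant is multilinear and alternating, so it suffices to show that
\[
\int_{\Rn}\det(\nabla u_1,\dots,\nabla u_n)=0
\]
whenever $u_1,\dots,u_n$ are Lipschitz and $u_1$ has compact support. For smooth $u_k$ this is Stokes' formula for the compactly supported form $u_1\,du_2\wedge\dots\wedge du_n$. In general, mollify the $u_k$. The gradients stay bounded and converge almost everywhere, and the support of the first function stays in a fixed ball. Dominated convergence gives the claim.
\end{proof}

\begin{lemma}[Rouch\'e type criterion]\label{lem:rouche}
Let $P,M:\Rn\to\Rn$ be PL and $r>0$. Suppose that $P(0)=0$, that $P$ is coherently oriented on a neighborhood of $B_{2r}$, and that
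\[
\|M(x)-P(x)\|<\|P(x)\|\qquad\text{for } r\le\|x\|\le 2r.
\]
Then $M$ has a root in $B_r$.
\end{lemma}

\begin{proof}
Suppose it has none. Take a Lipschitz function $\chi:\Rn\to[0,1]$ that equals $1$ on $B_r$ and $0$ outside $B_{2r}$, and put $H=P+\chi\,(M-P)$. This Lipschitz map equals $M$ on $B_r$ and $P$ outside $B_{2r}$, and by hypothesis it does not vanish in between. Hence there is a $\delta>0$ with $\max_i|H_i(x)|\ge\delta$ for all $x\in B_{2r}$.

Let $\sigma$ be a primitive of $t\mapsto\max(0,\delta-|t|)$ and put $S(y)=(\sigma(y_1),\dots,\sigma(y_n))$. The map $S$ is Lipschitz and continuously differentiable, with Jacobian determinant
\[
\omega(y)=\prod_{i=1}^n\max(0,\delta-|y_i|)\ \ge\ 0.
\]
Lemma~\ref{lem:jac}, applied to $S\circ H$ and $S\circ P$, gives
\[
\int_{B_{2r}}\omega(H(x))\det H'(x)\,dx=\int_{B_{2r}}\omega(P(x))\det P'(x)\,dx.
\]
The left side is zero, because $\omega\circ H$ vanishes on $B_{2r}$. The right side is not, because $\omega\circ P$ is positive near the origin and $\det P'$ has one strict sign almost everywhere. This is a contradiction.
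\end{proof}

\subsection{Contractivity and Convergence}

\begin{proposition}[One Newton step]\label{prop:step}
Let $x^*$ be a root of a PCS function $F$, and let $\lozenge_{x^*}F$ be coherently oriented on an open neighborhood $\mathcal D$ of $x^*$. Then there are $C,R>0$ with $CR\le\frac18$ such that, for all $\cx,\hx\in B_R(x^*)$, the set $N(\cx,\hx)$ is nonempty and each of its points $x$ satisfies
\[
\|x-x^*\|\le C\,\|\cx-x^*\|\,\|\hx-x^*\|.
\]
\end{proposition}

\begin{proof}
Translate so that $x^*=0$, and let $P=\lozenge_0F$. Lemma~\ref{lem:approx} holds with some $\gamma$ on a ball $B_\rho\subseteq\mathcal D$, and in particular $P(0)=0$. By continuity, a selection function with $b_i\ne0$ agrees with $P$ at no point close to $0$. After decreasing $\rho$, every $x\in B_\rho$ thus satisfies $P(x)=A_ix$ for one of finitely many invertible matrices $A_i$. With $c=\max_i\|A_i^{-1}\|$ we obtain
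\begin{equation}\label{eq:lower}
\|x\|\le c\,\|P(x)\|\qquad\text{for } x\in B_\rho.
\end{equation}
Set
\[
C=2c\gamma,\qquad R=\min\Bigl(\frac\rho3,\frac1{8C}\Bigr).
\]

Given $\cx,\hx\in B_R$, write $M=\lozenge_\cx^\hx F$ and $r=\max(\|\cx\|,\|\hx\|)$. For $x\in B_{3r}$, compare both $M$ and $P$ with $F$ by Lemma~\ref{lem:approx}:
\begin{align*}
\|M(x)-P(x)\|&\le\gamma\,(\|x\|+\|\cx\|)(\|x\|+\|\hx\|)+\gamma\,\|x\|^2\\
&\le 8\gamma r\,\|x\|+\gamma\,\|\cx\|\,\|\hx\|.
\end{align*}
Since $8c\gamma r\le\frac12$, this and \eqref{eq:lower} show that for $x\in B_{3r}$
\begin{equation}\label{eq:key}
\|P(x)\|\le\|M(x)-P(x)\|\quad\Longrightarrow\quad\|x\|\le C\,\|\cx\|\,\|\hx\|\le\frac r8.
\end{equation}

We use \eqref{eq:key} twice. If $r>0$, its conclusion fails for $r\le\|x\|\le2r$, and hence so does its premise. By Lemma~\ref{lem:rouche}, $M$ has a root in $B_r$. This is also true if $r=0$, since then $M=P$. The roots of $M$ thus form a nonempty closed set, so $N(\cx,\hx)$ is nonempty.

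Now let $x\in N(\cx,\hx)$. Both $z$ and some root lie in $B_r$, so $\|x-z\|\le 2r$ and $x\in B_{3r}$. As $M(x)=0$, the premise of \eqref{eq:key} holds, and its conclusion is the asserted bound.
\end{proof}

We arrive at \cite[Thm.~3.9]{RLSG18}. The assumption made there that $x^*$ is isolated is not needed.

\begin{theorem}[Orders of convergence]\label{thm:main}
Let $x^*$ be a root of a PCS function $F$, and let $\lozenge_{x^*}F$ be coherently oriented on an open neighborhood of $x^*$. Then there is an $R>0$ such that, for all starting points in $B_R(x^*)$ and all choices among nearest roots, the following iterations are well defined and remain in $B_R(x^*)$.
\begin{enumerate}
\item The tangent mode iteration $x_{j+1}\in N(x_j)$, which converges Q-quadratically to $x^*$.
\item The secant mode iteration $x_{j+1}\in N(x_j,x_{j-1})$, which converges Q-superlinearly to $x^*$ with R-order at least $\tau=\frac{1+\sqrt5}2$.
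\end{enumerate}
\end{theorem}

\begin{proof}
Take $C$ and $R$ from Proposition~\ref{prop:step}. Since $CR^2\le R$, all iterates exist and lie in $B_R(x^*)$ by induction. The numbers $e_j=C\|x_j-x^*\|$ are therefore at most $\frac18$.

In tangent mode they satisfy $e_{j+1}\le e_j^2$, which proves the first claim. In secant mode they satisfy $e_{j+1}\le e_je_{j-1}$. The bound $e_j\le 8^{-\tau^{j-1}}$ holds for $j=0,1$, and then for all $j$ because $\tau^{j-1}+\tau^{j-2}=\tau^j$. This gives the R-order. Since $e_{j-1}\to0$, the recursion also gives Q-superlinear convergence.
\end{proof}

\begin{remark}[Constants]
The secant order in \cite{RLSG18} is derived from the same two-step recursion. The constant $\gamma_F$ used there allows the choice $\gamma=\gamma_F/2$. Our proof then gives $C=c\gamma_F$ and $R=\min(\rho/3,\,1/(8c\gamma_F))$, against $\frac32c\gamma_F$ and $\min(\rho/3,\,2/(3c\gamma_F))$ in the original proof. So the shorter argument loses a bounded factor in the radius, whose value is not part of the statement of the theorem.
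\end{remark}

\subsection{Example: Brouwer's Theorem as a Special Case}\label{sec:example}

The proof of Theorem~\ref{thm:main} is now complete. One might hope to shorten it further by replacing Lemma~\ref{lem:rouche} with a contraction argument. However, the mere existence of the Newton step implies Brouwer's fixed point theorem, even if $\lozenge_{x^*}F$ is the identity.

Let $h:\Rn\to\Rn$ be bounded and PL. Each component of $h$ is a maximum of minima of finitely many affine functions $a^\top x+\beta$, see \cite[Prop.~2.2.2]{Sch12}. Replacing each of these by $a^\top x+\beta s$ gives a PL map $g$ with $g(x,s)=s\,h(x/s)$ for $s>0$. Since $h$ is bounded, $g(x,0)=0$. Consider the PCS function
\[
F(x,t)=\bigl(x-g(x,-t^2),\ t\bigr),
\]
whose only root is the origin. Its only smooth nonlinear operation is the square, so
\[
\lozenge_{(0,\theta)}F(x,t)=\bigl(x-g(x,\theta^2-2\theta t),\ t\bigr).
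\]
For $\theta=0$ this is the identity. By Theorem~\ref{thm:main} the model has a root for small $\theta\ne0$. That root satisfies $t=0$ and $x=\theta^2h(x/\theta^2)$, so $h$ has a fixed point.

A continuous self-map of a cube is a uniform limit, on the cube, of PL maps from $\Rn$ into the cube. Any accumulation point of their fixed points is a fixed point of the given map.

\section{Conclusion and Final Remarks}\label{sec:conclusion}

The convergence of both methods follows from the approximation error of the models and one integral identity. Apart from the fact that the models are PL, their construction entered only through Lemma~\ref{lem:approx}. The proof therefore applies to any family of PL models with this error bound, even one that depends discontinuously on the reference points. By Section~\ref{sec:example}, every proof must contain or cite something as strong as Brouwer's theorem.

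The authors of \cite[Sec.~6]{RLSG18} ask when a nonzero local degree of $P=\lozenge_{x^*}F$ suffices for convergence. If degree theory \cite{OR09} is admitted, our argument shows that it does whenever $x^*$ is an isolated root of $P$. Indeed, coherent orientation was used only for \eqref{eq:lower} and in Lemma~\ref{lem:rouche}. Let $x^*=0$ and let $\rho$ be small. For $x\in B_\rho$ the continuous function $t\mapsto P(tx)/t$ on $(0,1]$ takes its values among the finitely many $A_ix$, so it is constant. Since $P$ has no root on $\partial B_\rho$, this gives \eqref{eq:lower}. In place of Lemma~\ref{lem:rouche}, note that \eqref{eq:key} gives $\|M-P\|<\|P\|$ on $\partial B_r$. The linear homotopy from $P$ to $M$ thus has no root on $\partial B_r$, so $M$ has the same nonzero degree as $P$ and has a root in $B_r$.

\end{document}
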